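# Smoother spectra and spurious local minimizers in high dimensional partially linear varying coefficient errors-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized bias-corrected profile least squares criterion has an oracle local minimizer whose first-order behaviour does not depend on the smoother used for profiling. We show that its other local minimizers do depend on the smoother. We assume Gaussian covariates and errors, a SCAD-type penalty, and a tuning parameter well above the noise level and well below the smallest signal. For $p/n\to\infty$ we give a condition under which the oracle is the only local minimizer in $\mathbb R^p$. The smoother enters only through the smallest nonzero singular value of its residual matrix. For isotropic covariates and $p$ superpolynomial in $n$, the condition is sharp, and we find the exact exponential growth rate of the number of models selected by local minimizers. In that setting projection smoothers have the best threshold and the local linear smoother has the worst. On the same data, splines can give one local minimizer while local linear smoothing gives superexponentially many. Rounding the spectrum of the smoother removes the gap.

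**Keywords:** Measurement error, Profile least squares, Linear smoothers, Nonconvex penalties, Phase transition.

**AMS Classification:** 62G08, 62J07, 60F10

## 1. Introduction

A semiparametric regression is often fitted by smoothing away its nonparametric part and treating what remains as a linear model. We examine this practice for iid observations from the partially linear varying coefficient model

$$Y_i=X_i^\top\beta^*+Z_i^\top\alpha(T_i)+\varepsilon_i,\tag{1.1}$$

where $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$ with $q$ fixed, and $T_i$ is a scalar. In place of $X_i$ we observe

$$W_i=X_i+U_i,\tag{1.2}$$

where the measurement error $U_i$ has known covariance $\Sigma_U$.

The function $\alpha$ has been removed by series smoothing [1] and by local linear smoothing [4], and a correction for (1.2) is given in [14]. Wang and Xue [13] combine local linear profiling, this correction and a penalty such as SCAD [5] or MCP [15]. For $p^5/n\to0$ they show that some local minimizer has the oracle property. They also state that the initial value of their algorithm does not affect the result, and they leave $p\gg n$ for future work.

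For $p>n$ the corrected criterion is unbounded below. The closest work on its local solutions is that of Loh and Wainwright [9, 10] for linear models. They add a constraint $\|\beta\|_1\le R$, with $R$ in a window depending on unknown quantities, and obtain a unique stationary point of the constrained problem. Other results concern sparse local solutions [16] or solutions connected to the origin [6]; see [11] for landscape trivialization of other nonconvex empirical risks. None of this work involves a smoother. Since a smoother has $o(n)$ degrees of freedom, one would expect it to be irrelevant.

We ask whether the set of local minimizers of the criterion in [13] depends on the smoother. It does, and a single singular value can decide the matter.

To describe the answer, assume the conditions of Section 2. Let the observed covariates be isotropic with unit variance, let $\nu$ be the share of that variance due to measurement error, and let $\log p/\log n\to\infty$. Let the penalty be constant beyond $a\lambda$, and put

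$$\phi(v)=v-1-\log v .$$

With splines, the oracle is the only local minimizer if $a^2\nu\phi(\nu)>1$, and there are exponentially many if $a^2\nu\phi(\nu)<1$. Local linear smoothing needs $a\nu>1$ as well: when $a\nu<1$ it creates superexponentially many local minimizers. For $a=3.7$ the two smoothers disagree for $\nu$ between about $0.03$ and $0.27$. Both results are cases of one formula for general linear smoothers.

The mechanism is as follows. A spurious minimizer combines many null covariates into a direction along which the corrected loss is almost flat. It survives if its residual is nearly uncorrelated with all remaining covariates. A component with singular value $d$ under the residual matrix is multiplied by $d$ in the loss, but by $d^2$ in these correlations. A small nonzero $d$ therefore hides the component, which a projection cannot do. The distinction between projection and shrinking smoothers is classical [2], but we know of no earlier result linking it to local minimizers.

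Section 2 states the results for general smoothers, and Section 3 applies them to particular ones. Section 4 evaluates the thresholds, Section 5 lists open points, and Section 6 contains the proofs.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Subscripted sets denote subvectors, padded with zeros where needed, and submatrices. The constants $c,C>0$ may change between occurrences. "With high probability" (whp) means with probability tending to one. We write $J=\operatorname{supp}\beta^*$, $s=|J|$ and $L=\log(p/n)$.

## 2. Methods and results

### 2.1. The criterion for a general smoother

Let $S$ be an $n\times n$ smoother matrix depending only on the $(Z_i,T_i)$, and put $H=I-S$ and $M=H^\top H$. Stack the observations into $Y$ and $W$. The criterion is

$$Q(\beta)=\frac1{2n}\|H(Y-W\beta)\|^2-\frac12\beta^\top\Sigma_U\beta+\sum_{j=1}^pp_\lambda(|\beta_j|),\qquad\beta\in\mathbb R^p.\tag{2.1}$$

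For the local linear smoother, $nQ$ is the function (2.6) of [13]. Set

$$\Gamma=W^\top MW/n-\Sigma_U,\qquad\rho=W^\top MY/n.$$

The oracle estimator $\hat\beta^o$ equals $\Gamma_{JJ}^{-1}\rho_J$ on $J$ and zero elsewhere. We call any other local minimizer *spurious*.

The relevant feature of the smoother is the set

$$\mathcal M_n=\{\min(m,1):\ m\text{ is a nonzero eigenvalue of }M\}.$$

For $0<v\le\nu<1$ and $m>0$, define

$$\Psi_\nu(v,m)=\Big\{\phi(v)+\frac{\nu-v}m\Big\}\{v+m(\nu-v)\}.$$

The threshold function is

$$\Theta(\nu,m)=\inf_{0<v\le\nu}\Psi_\nu(v,m)\quad(0<m\le1),\qquad\Theta(\nu,0)=\nu\min\{\nu,\phi(\nu)\}.$$

By Lemma 6.1, $\Theta(\nu,m)$ is nondecreasing in $m$ and $\Theta(\nu,1)=\nu\phi(\nu)$. The two extreme values differ exactly when $\nu<1/e$.

### 2.2. Asymptotic properties

We use the following conditions.

**(C1)** $X_i=\Pi(T_i)Z_i+\tilde X_i$. The variables $\tilde X_i\sim N(0,\Sigma_X)$, $U_i\sim N(0,\Sigma_U)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are independent of each other and of $(Z_i,T_i)$. The eigenvalues of $\Sigma_X$ and $\Sigma_U$ lie in $[c,C]$. Also $\sigma\le C$, $\|\beta^*\|\ge c$ and $p\ge2$.

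**(C2)** Let $R$ and $r_0$ be obtained by applying $H$ to the arrays with rows $(\Pi(T_i)Z_i)^\top$ and $Z_i^\top\alpha(T_i)$. Then $\|H\|\le C$ whp, and
$$\|M-I\|_F^2+|\operatorname{tr}(M-I)|+\|R\|^2+\|r_0\|^2=o_P(\sqrt n).$$

**(P1)** $p_\lambda(t)=\lambda^2p_1(t/\lambda)$ for a fixed concave $C^1$ function $p_1$ on $[0,\infty)$. It satisfies $p_1(0)=0$, $p_1'(0)=1$, $p_1'>0$ on $[0,a)$ and $p_1'=0$ on $[a,\infty)$.

**(P2)** With $\delta_n=\sqrt{\log p/n}+s/n$, we have $\lambda/(\|\beta^*\|\delta_n)\to\infty$ and $\min_{j\in J}|\beta_j^*|/\lambda\to\infty$.

Condition (C2) is verified for standard smoothers in Section 3, and (P1) covers SCAD and MCP. Condition (P2) is the analogue of the tuning and signal conditions of [13]. It implies $s\log p/n\to0$.

Put $G_i=\tilde X_i+U_i$, $\Omega=\Sigma_X+\Sigma_U$ and $\omega=p^{-1}\operatorname{tr}\Omega$. The first theorem describes what does not depend on the smoother.

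**2.1. Theorem.** *(Oracle) Assume (C1), (C2), (P1) and (P2).*

*(i) Whp, $\hat\beta^o$ is a strict local minimizer of $Q$, and every spurious minimizer has $\|\beta\|\ge C_n\|\beta^*\|$, for some sequence $C_n\to\infty$.*

*(ii) If $p/n\to0$, then whp there is no spurious minimizer.*

*(iii) If $s^2/n\to0$, then for deterministic unit vectors $b\in\mathbb R^s$,*
$$b^\top(\hat\beta^o_J-\beta^*_J)=\frac1n\sum_{i=1}^nb^\top\Sigma_{X,JJ}^{-1}\{G_i(\varepsilon_i-U_i^\top\beta^*)+\Sigma_U\beta^*\}_J+o_P\Big(\frac{\|\beta^*\|}{\sqrt n}\Big).$$

The smoother appears once $p$ is much larger than $n$.

**2.2. Theorem.** *(Uniqueness) Assume (C1), (C2), (P1), (P2) and $p/n\to\infty$. Let $m_*\in[0,1]$ satisfy $\min\mathcal M_n\ge m_*-o_P(1)$. If*

$$\liminf_{n\to\infty}\ \inf_{b^\top\Omega b=1}\ \frac{a^2\omega\,\Theta(b^\top\Sigma_Ub,\,m_*)}{\|b\|^2}>1,\tag{2.2}$$

*then whp $\hat\beta^o$ is the only local minimizer of $Q$ on $\mathbb R^p$.*

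The value $m_*=0$ is always allowed, and (2.2) holds for all sufficiently large $a$. No side constraint is needed, and there is no condition relating the concavity of the penalty to $\Sigma_X$.

We call the design *isotropic* if $\Pi=0$, $\Sigma_U=\nu I$ and $\Sigma_X=(1-\nu)I$ for a fixed $\nu\in(0,1)$. Then (2.2) reads $a^2\Theta(\nu,m_*)>1$. Let $\mathcal N$ be the number of distinct models $\{j:|\beta_j|>a\lambda/2\}$ as $\beta$ ranges over the local minimizers of $Q$. Put

$$\gamma(v,m)=\frac{a^{-2}-\Psi_\nu(v,m)}{v+m(\nu-v)}.$$

**2.3. Theorem.** *(Number of local minimizers) Assume (C1), (C2), (P1), (P2), an isotropic design and $\log p/\log n\to\infty$. Suppose that $\mathcal M_n$ converges in probability, in Hausdorff distance, to a closed set $\mathcal M\subset[0,1]$, and let $m_*=\min\mathcal M$. If $m_*=0$, suppose also that $0$ is not isolated in $\mathcal M$ and that $a\nu\ne1$. Then*

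$$\frac1n\log\mathcal N\ \xrightarrow{P}\ \mathcal C:=\frac12\max\Big\{0,\ \sup_{m\in\mathcal M\setminus\{0\}}\ \sup_{0<v\le\nu}\gamma(v,m)\Big\}.$$

*Moreover, $\mathcal C>0$ if and only if $a^2\Theta(\nu,m_*)<1$, and $\mathcal C=\infty$ if and only if $m_*=0$ and $a\nu<1$.*

Thus (2.2) is sharp in this setting. The lower bound on $\mathcal N$ is realized by strict local minimizers.

One eigenvalue is enough to move the threshold. Suppose a projection $H_0$ satisfies (C2) and $\zeta$ is a unit vector in its range. For $0<m<1$, the rank one modification $H_0-(1-\sqrt m)\zeta\zeta^\top$ also satisfies (C2), and it has $\mathcal M=\{m,1\}$.

## 3. Issues in practical implementation

### 3.1. Choice of smoother

Let $K$ be a kernel, $K_h=K(\cdot/h)/h$, and $D_j(t)=(Z_j^\top,\,Z_j^\top(T_j-t)/h)^\top$. The local linear smoother is

$$S_{ij}=\frac1nK_h(T_j-T_i)\,(Z_i^\top,0)\,\Xi(T_i)^{-1}D_j(T_i),\qquad\Xi(t)=\frac1n\sum_jK_h(T_j-t)D_j(t)D_j(t)^\top .$$

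The spline smoother projects onto the vectors $(Z_i^\top g(T_i))_{i\le n}$, where the components of $g$ are linear splines with $d_n$ equally spaced knots.

**(C3)** The law of $(Z,T)$ is fixed, and $T$ has a continuous positive density $f_T$ on $[0,1]$. Given $T$, the vector $Z$ is uniformly sub-Gaussian, and $\Upsilon(t)=\mathrm E(ZZ^\top\mid T=t)$ is continuous and positive definite. The norms $\|\alpha''\|$ and $\|\Pi''\|$ are bounded by $C$. The kernel is a symmetric Lipschitz density supported in $[-1,1]$. Finally, $nh^8\to0$, $nh^2\to\infty$ and $n^{1/8}\ll d_n\ll n^{1/2}$.

**3.1. Proposition.** *Under (C3), both smoothers satisfy (C2). The spline smoother has $\mathcal M=\{1\}$, and the local linear smoother has $\mathcal M=[0,1]$.*

*For any $H$ satisfying (C2), let the rounded matrix $H^\circ$ be the spectral projection of $M$ for the eigenvalues that are at least $1/2$. Then $H^\circ$ satisfies (C2) and has $\mathcal M=\{1\}$.*

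Theorems 2.2 and 2.3 now give the comparison announced in the introduction.

**3.2. Corollary.** *Assume (C1), (C3), (P1), (P2), an isotropic design and $\log p/\log n\to\infty$.*

*(i) For spline or rounded smoothing, the local minimizer is whp unique if $a^2\nu\phi(\nu)>1$. If $a^2\nu\phi(\nu)<1$, then $n^{-1}\log\mathcal N\xrightarrow{P}\{1/(a^2\nu)-\phi(\nu)\}/2$.*

*(ii) For local linear smoothing with $a\nu<1$, we have $n^{-1}\log\mathcal N\xrightarrow{P}\infty$.*

*(iii) For local linear smoothing with $a\nu>1$, the local minimizer is whp unique if $a^2\nu\phi(\nu)>1$. If $a^2\nu\phi(\nu)<1$, then $n^{-1}\log\mathcal N$ has a finite positive limit.*

Rounding does not use $Y$ or $W$. By Theorem 2.1(iii), it leaves the first-order behaviour of the oracle unchanged.

### 3.2. Initial values

The spurious minimizers constructed in Lemma 6.6 have all their nonzero entries above $a\lambda$ in absolute value. Each is therefore a fixed point of the local quadratic approximation algorithm used in [13], so below the threshold the initial value matters. Under (2.2), whp any algorithm that stops at a local minimizer has found the oracle. We make no claim that a given algorithm does stop there.

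## 4. Numerical illustration

The numbers below are evaluations of the formulas, not simulations. Take $a=3.7$. Under Corollary 3.2, uniqueness holds approximately for $0.028<\nu<0.578$ with splines, and for $0.270<\nu<0.578$ with local linear smoothing.

If $\Omega=\omega I$, rescaling the covariates replaces $a$ by $a\omega$. Table 1 uses the independent design and the two error levels tabulated in [13], where $\omega=1+\sigma_U^2$.

**Table 1.** Threshold quantities. Values above one give uniqueness.

| $\sigma_U$ | $\nu$ | Spline: $(a\omega)^2\Theta(\nu,1)$ | Local linear: $(a\omega)^2\Theta(\nu,0)$ |
|---|---|---|---|
| 0.2 | 0.038 | 1.31 | 0.02 |
| 0.5 | 0.200 | 3.46 | 0.86 |

In both rows $a\omega\nu<1$. If that design is extended to superpolynomial $p$ under (P2), splines give one local minimizer and local linear smoothing gives superexponentially many. The small dimensions simulated in [13] belong instead to the regime of Theorem 2.1(ii).

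## 5. Discussion

Smoothers with the same first-order theory can give very different sets of local minimizers, and the difference is governed by the spectrum of the residual matrix.

Several points remain open. Sharpness is proved only for isotropic designs and superpolynomial $p$. We do not treat the threshold itself, the regime $p\asymp n$, or tuning parameters of the same order as the noise level. The constants come from Gaussian large deviations, and we do not claim that they are universal.

## 6. Proofs

We condition on the $(Z_i,T_i)$ and treat $H$, $R$ and $r_0$ as deterministic, with $o_P$ replaced by $o$ in the assumptions. Dividing $Y$ and $\lambda$ by $\|\beta^*\|$, we may take $\|\beta^*\|=1$. Then (P2) gives $s\lambda^2\to0$ and $\log p/n=o(\lambda^2)$.

Let $G$ have rows $G_i^\top$, and put $e=\varepsilon-U\beta^*$, $E=\Gamma-\Sigma_X$ and $\xi=\rho-\Gamma\beta^*$. Then

$$HW=HG+R,\qquad H(Y-W\beta^*)=He+r_0.$$

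We use four standard facts.

- Lipschitz functions of a Gaussian vector satisfy Gaussian concentration.
- $\Pr(\chi^2_n\le nv)\le e^{-n\phi(v)/2}$ for $v<1$.
- A standard Gaussian $n\times k$ matrix has norm above $\sqrt n+\sqrt k+y$ with probability at most $e^{-y^2/2}$ [3].
- For a standard Gaussian vector $g$, $\Pr(|g^\top Ng-\operatorname{tr}N|>y)\le2\exp\{-c\min(y^2/\|N\|_F^2,\,y/\|N\|)\}$ [12].

A local minimizer $\beta$ with support $B$ satisfies

$$\rho-\Gamma\beta=z,\qquad\|z\|_\infty\le\lambda,\qquad z_j=p_\lambda'(|\beta_j|)\operatorname{sign}\beta_j\quad(j\in B).\tag{6.1}$$

The penalty is concave on each orthant, so also $\Gamma_{BB}\succeq0$. Hence $\beta^\top\Gamma\beta\ge0$. It also follows that $|B|\le n$, since $\Gamma$ is negative definite on the kernel of $HW$.

Conversely, a vector with support $B$ is a strict local minimizer if

$$\Gamma_{BB}\succ0,\quad\beta_B=\Gamma_{BB}^{-1}\rho_B,\quad\min_{j\in B}|\beta_j|>a\lambda,\quad\|(\rho-\Gamma\beta)_{B^c}\|_\infty<\lambda.\tag{6.2}$$

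Indeed, a small perturbation $d$ raises $Q$ by at least $\frac12d_B^\top\Gamma_{BB}d_B$ plus a positive multiple of $\|d_{B^c}\|_1$.

**6.1. Lemma.** *Let $m_*\in[0,1]$. Then $\Psi_\nu(v,m)\ge\Theta(\nu,m_*)$ for all $0<v\le\nu$ and all positive $m\ge m_*$. Moreover, $\Theta(\nu,1)=\nu\phi(\nu)$, and $\Theta(\nu,m)\to\Theta(\nu,0)$ as $m\downarrow0$.*

*Proof.* Put $\psi(v)=\nu-v+\sqrt{v\phi(v)}$. Then

$$\Psi_\nu(v,m)=\psi(v)^2+(\nu-v)\big\{\sqrt{m\phi(v)}-\sqrt{v/m}\big\}^2.$$

For $f(v)=v\phi(v)$, the function $f'^2-2ff''$ vanishes at $1$ and has derivative $-2f/v^2<0$. It is therefore positive on $(0,1)$, so $\psi$ is concave. The endpoint values of $\psi$ are $\nu$ and $\sqrt{\nu\phi(\nu)}$, which proves the first claim for $m_*=0$.

For $m_*>0$, let $v_*\in(0,1)$ solve $v=m_*^2\phi(v)$. If $v\le v_*$, then $\Psi_\nu(v,\cdot)$ is nondecreasing on $[m_*,\infty)$. If $v_*<v\le\nu$, concavity gives

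$$\Psi_\nu(v,m)\ge\min\{\psi(v_*)^2,\psi(\nu)^2\}=\min\{\Psi_\nu(v_*,m_*),\Psi_\nu(\nu,m_*)\}.$$

Finally, $\Psi_\nu(v,1)=\nu\{\phi(v)+\nu-v\}$ is smallest at $v=\nu$. As $m_*\downarrow0$ we have $v_*\to0$ and $\Psi_\nu(v_*,m_*)\to\nu^2$. □

**6.2. Lemma.** *Under the conditions of Theorem 2.1, the following hold.*

*(i) For deterministic nonempty $B$ with $|B|=o(n)$, $\|E_{BB}\|+\|\xi_B\|=O_P(\sqrt{|B|/n})$.*

*(ii) $\|\rho-\Sigma_X\beta^*\|_\infty+\|\hat\beta^o-\beta^*\|_\infty+\|\rho-\Gamma\hat\beta^o\|_\infty=o_P(\lambda)$.*

*(iii) Whp, $d^\top\Gamma d\ge c\|d\|^2-C(\log p/n)\|d\|_1^2$ for all $d$.*

*Proof.* Fix unit vectors $b,b'$. Each of $b^\top Eb'$, $b^\top(\rho-\Sigma_X\beta^*)$ and $b^\top\xi$ has the form

$$n^{-1}(Hg+r)^\top(Hg'+r')-\operatorname{Cov}(g_1,g_1').\tag{6.3}$$

Here the $(g_i,g_i')$ are iid centred Gaussian pairs with bounded variances, and $\|r\|^2+\|r'\|^2=o(\sqrt n)$. By (C2), the mean of (6.3) is $o(n^{-1/2})$. By [12] and the Gaussian tail bound, its absolute value exceeds $Cy$ with probability at most $Ce^{-ny^2}$, for $0<y\le1$.

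A net argument gives (i), and also $\max_j\|E_{jJ}\|=O_P(\sqrt{(s+\log p)/n})$.

Let $d=\hat\beta^o_J-\beta_J^*=\Gamma_{JJ}^{-1}\xi_J$. Then $\|d\|=O_P(\sqrt{s/n})$, and

$$d=\Sigma_{X,JJ}^{-1}\xi_J-\Sigma_{X,JJ}^{-1}E_{JJ}d,\tag{6.4}$$

where the last term has norm $O_P(s/n)$. Also $(\rho-\Gamma\hat\beta^o)_j=\xi_j-\Sigma_{X,jJ}d-E_{jJ}d$. A union bound over $O(p)$ variables of the form (6.3) shows that each term in (ii) is $O_P(\delta_n)$.

For (iii), take $k=\lfloor c_1n/\log p\rfloor$ with $c_1$ small. By nets and a union bound, whp every principal submatrix of $E$ of order at most $2k$ has norm at most a quarter of the least eigenvalue of $\Sigma_X$. Split $d$ into blocks of $k$ entries in decreasing order of magnitude. The norms of the blocks sum to at most $\|d\|+\|d\|_1/\sqrt k$, and (iii) follows. □

Part (ii) of the next lemma is a variant of Gluskin's bound [8] for random polytopes.

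**6.3. Lemma.** *Under the conditions of Theorem 2.1 and $p/n\to\infty$, the following hold whp.*

*(i) $\|Gb\|/\sqrt n\le(\sqrt{2kL/n}+4)(b^\top\Omega b)^{1/2}$ whenever $b$ has $k\le n$ nonzero entries. For every $b$, $\|Gb\|/\sqrt n\le C(\|b\|+\sqrt{L/n}\,\|b\|_1)$.*

*(ii) Fix $\epsilon\in(0,1)$ and put $t=(1-\epsilon)\sqrt{2\omega L}$. Then $\operatorname{dist}(G^\top r,[-t,t]^p)\ge\sqrt n\,L$ for every unit vector $r$.*

*Proof.* (i) The matrix $G_B\Omega_{BB}^{-1/2}$ is standard Gaussian, and $\log\binom pk\le kL+n$. Apply [3] with $y^2=2kL+4n$ and sum over all $B$. The second bound follows by splitting $b$ into blocks of size $\lceil n/L\rceil$.

(ii) For fixed $r$, we have $g=G^\top r\sim N(0,\Omega)$. A positive fraction of the $\Omega_{jj}$ are at least $(1-\epsilon)\omega$. Hence $f=\operatorname{dist}(g,[-t,t]^p)$ satisfies, for large $n$,

$$\mathrm Ef^2\ge\sum_j\Pr(|g_j|\ge t+1)\ge p\,e^{-(1-\epsilon)L-o(L)}\ge ne^{\epsilon L/2}.$$

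By Gaussian concentration, $f\ge\frac12\sqrt n\,e^{\epsilon L/4}$ except with probability $\exp(-cne^{\epsilon L/2})$. This bound holds simultaneously on a $\sqrt{n/p}$-net of the sphere with at most $e^{nL}$ points. Since $\|G\|\le C\sqrt p$ whp, passing to all $r$ costs at most $C\sqrt n$. □

Let $P_0$ be the spectral projection of $M$ for the eigenvalues within $n^{-1/8}$ of $1$, and let $P_1=I-P_0$. By (C2), $P_1$ has rank $o(n)$.

For $0<v<1$, $w\ge0$ and $\chi>0$, let $N(v,w,\chi)$ count the sets $A$ with $|A|\le\chi n/(2L)$ that support a vector $b$ satisfying

$$b^\top\Omega b=1,\qquad\|P_0Gb\|^2\le nv,\qquad\|P_1Gb\|^2\ge nw.$$

**6.4. Lemma.** *Under the conditions of Lemma 6.3, $\mathrm EN(v,w,\chi)\le\exp\{\frac n2(\chi-w-\phi(v))+o(n)\}$.*

*Proof.* There are at most $e^{\chi n/2+o(n)}$ candidate sets, each of size $o(n)$. For each, the matrices $P_0G_A\Omega_{AA}^{-1/2}$ and $P_1G_A\Omega_{AA}^{-1/2}$ are independent. By [3], the second has norm at least $\sqrt{nw}$ with probability at most $e^{-nw/2+o(n)}$.

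The first has norm at most $C_v\sqrt n$ except with probability $e^{-n\phi(v)}$. Take an $(\epsilon/C_v)$-net of the unit sphere, with $e^{o(n)}$ points, and apply the chi-square bound. The least singular value is then at most $\sqrt{nv}$ with probability at most $\exp\{-n\phi((\sqrt v+\epsilon)^2)/2+o(n)\}$. Let $\epsilon\downarrow0$. □

By a diagonal argument there are events $\mathcal H_n$, with probability tending to one, on which the following hold. Lemma 6.2(ii) holds with a deterministic $o(\lambda)$, Lemma 6.2(iii) holds, and $\|HY\|\le C\sqrt n$. When $p/n\to\infty$, Lemma 6.3 holds for each $\epsilon$ and all large $n$. In that case also $N(v,w,\chi)=0$ for each rational triple with $\chi<w+\phi(v)$ and all large $n$.

**6.5. Lemma.** *Assume the conditions of Theorem 2.1. Along a subsequence, let $\beta$ be a spurious minimizer for an outcome in $\mathcal H_n$. Then $\|\beta\|\to\infty$ and $\beta^\top\Gamma\beta=o(\|\beta\|^2)$.*

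*Suppose also that $p/n\to\infty$ and $\min\mathcal M_n\ge m_*-o(1)$. Put $t^2=\beta^\top\Omega\beta$, $b=\beta/t$ and $A=\{j:|\beta_j|>a\lambda/2\}$. Along a further subsequence,*
$$b_A^\top\Omega b_A\to1,\qquad b^\top\Sigma_Ub\to\nu\in(0,1),\qquad\|b\|^2/(a^2\omega)\to\kappa,$$
*and one of the following holds.*

*(a) $m_*=0$ and $\kappa\ge\nu^2$.*

*(b) The triple $(\|P_0Gb_A\|^2/n,\ \|P_1Gb_A\|^2/n,\ 2|A|L/n)$ converges to some $(v,w,\chi)$ with $0<v\le\nu$, and*

$$0\le\chi-w-\phi(v)\le\int\frac{\kappa-\Psi_\nu(v,m)}{v+m(\nu-v)}\,d\pi(m).\tag{6.5}$$

*Here $\pi$ is a probability measure on $(0,\infty)$, and for $\pi$-almost every $m$, $\min(m,1)$ is a limit of points of $\mathcal M_n$.*

*Proof. Step 1: the minimizer is large.* Put $\Delta=\sum_jp_\lambda'(|\beta_j|)|\beta_j|$. By (P1),

$$\lambda y\le C\{p_\lambda'(y)y+y^2\}\qquad(y\ge0).\tag{6.6}$$

Multiplying (6.1) by $\beta$ gives $\beta^\top\Gamma\beta+\Delta=\rho^\top\beta\le C\|\beta\|+o(\lambda)\|\beta\|_1$. Hence

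$$\beta^\top\Gamma\beta+\Delta/2\le C\|\beta\|+o(\|\beta\|^2),\tag{6.7}$$

and both terms on the left are nonnegative.

Suppose $\|\beta\|$ is bounded along a subsequence. Then so is $\lambda\|\beta\|_1$, and we use restricted strong convexity as in [10]. Put $d=\beta-\hat\beta^o$, and let $\Delta'$ be the part of $\Delta$ coming from $J^c$. For $j\in J$, either $z_j=0$ or $|d_j|\gg\lambda$. Since $\Gamma d=(\rho-\Gamma\hat\beta^o)-z$,

$$d^\top\Gamma d+\Delta'\le o(\lambda)\|d_{J^c}\|_1+o(\|d\|^2).$$

The quantity $(\log p/n)\|d\|_1^2$ obeys the same upper bound, because $s\log p/n\to0$ and $\|d_{J^c}\|_1=O(1/\lambda)$. Lemma 6.2(iii) and (6.6) now give $c\|d\|^2+\Delta'=o(\|d\|^2+\Delta')$. So $d=0$, a contradiction.

Thus $\|\beta\|\to\infty$. By (6.7), both $\beta^\top\Gamma\beta$ and $\Delta$ are $o(t^2)$.

*Step 2: its support.* We have $\lambda\|\beta_{A^c}\|_1+\|\beta_{A^c}\|^2\le C\Delta$. At most $C_\epsilon\Delta/\lambda^2$ entries have magnitude between $a\lambda/2$ and $(1-\epsilon)a\lambda$. Put $x=(t/\lambda)\sqrt{2L/n}$ and $u=Gb/\sqrt n$. These facts and Lemma 6.3(i) give $\|b_{A^c}\|\to0$ and

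$$\frac{2|A|L}n\le(1+o(1))\frac{x^2\|b\|^2}{a^2},\qquad\Big\|u-\frac{Gb_A}{\sqrt n}\Big\|=o(1+x).\tag{6.8}$$

Consequently $\|u\|\le(1+o(1))x\|b\|/a+O(1)$. Also $\|u\|\le C\sqrt L$, because $b$ has at most $n$ nonzero entries. Pass to a subsequence on which $\nu$ and $\kappa$ exist.

*Step 3: its residual.* Put $y=H(W\beta-Y)/(t\sqrt n)$ and $r=H^\top y$. In norm, $y=Hu+o(1)$ and $r=Mu+o(1)$. Since $b^\top\Gamma b\to0$, we get $\|Hu\|^2\to\nu$ and $u^\top r=(Hu)^\top y\to\nu$. In particular $\|r\|\ge c/\sqrt L$.

Equation (6.1) can be written as

$$G^\top r=-\sqrt n\,z/t-R^\top y+\sqrt n\,\Sigma_Ub.$$

So $G^\top r/\|r\|$ lies within $C\sqrt{nL}$ of the cube of half-width $\sqrt n\lambda/(t\|r\|)$. Lemma 6.3(ii) forces

$$x\|r\|\sqrt\omega\le1+o(1).\tag{6.9}$$

*Step 4: limits.* Suppose $x\to\infty$ along a subsequence, so that $\|r\|\to0$. Since $y$ lies in the range of $H$, we have $\|r\|^2\ge(m_*-o(1))\|y\|^2$, and hence $m_*=0$. Moreover $\nu\le\liminf\|u\|\|r\|\le\sqrt\kappa$. This is (a).

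Otherwise $x$ and $u$ are bounded. Pass to a subsequence on which the triple in (b) converges and the spectral measure of $M$ at $P_1u$ converges weakly to a measure $\mu$. Its total mass is $w$, and

$$\nu=v+\int m\,d\mu,\qquad\|r\|^2\to v+\int m^2d\mu.$$

The definition of $\mathcal H_n$ gives $w+\phi(v)\le\chi$, and in particular $v>0$. From (6.8) and (6.9), $\chi\le\kappa/(v+\int m^2d\mu)$.

If $v=\nu$, take $\pi$ to be the point mass at $1$. Otherwise take $d\pi=m\,d\mu/(\nu-v)$. Then $w\ge\int(\nu-v)m^{-1}d\pi$, and Jensen's inequality gives $\chi\le\int\kappa\{v+m(\nu-v)\}^{-1}d\pi$. Subtracting yields (6.5). □

The next lemma constructs spurious minimizers. The conditional second moment method was applied to sparse Gaussian least squares in [7]. Here the columns are also tilted along an eigenvector of $M$, and the event being counted is exact local minimality.

**6.6. Lemma.** *Assume the conditions of Theorem 2.3. Let $m\in\mathcal M\setminus\{0\}$, $0<v\le\nu$ and $w=(\nu-v)/m$. Suppose*

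$$w+\phi(v)<\chi<\frac1{a^2(v+m^2w)},$$

*and put $k=\lfloor\chi n/(2L)\rfloor$. Then at least $\exp\{\frac n2(\chi-w-\phi(v))-o_P(n)\}$ sets $A\subset J^c$ of size $k$ satisfy (6.2) with $B=J\cup A$.*

*Proof.* Here $W=G$ is standard Gaussian. We have $L\sim\log p$, $s=o(k)$, $k\log n=o(n)$ and $\lambda\sqrt k\to\infty$.

Let $\zeta$ be a unit eigenvector of $M$ whose eigenvalue tends to $m$. Put

$$\tau=\sqrt{wn/k},\qquad\ell_j=\exp(\tau\zeta^\top G_{\cdot j}-\tau^2/2),\qquad\ell_A=\prod_{j\in A}\ell_j.$$

Let $\mathcal F$ be generated by $Y$ and the columns in $J$. The other columns are iid and independent of $\mathcal F$.

*Step 1: one set under a tilted law.* Fix $A$ and let $\tilde{\Pr}$ have density $\ell_A$. Under it, the columns in $A$ have mean $\tau\zeta$. Put $\iota=k^{-1/2}1_A$. Let the columns of $V$ be an orthonormal basis of the vectors supported on $B=J\cup A$ and orthogonal to $\iota$. Write

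$$F=GV/\sqrt n,\qquad u=G\iota/\sqrt n=u_0\zeta+x\theta,$$

where $x\ge0$ and $\theta$ is a unit vector orthogonal to $\zeta$.

Under $\tilde\Pr$, the four objects $u_0$, $x$, $\theta$ and $(F,Y)$ are independent. We have $u_0\sim N(\sqrt w,1/n)$ and $nx^2\sim\chi^2_{n-1}$. The vector $\theta$ is uniform, and $(F,Y)$ has its original law.

Put $D=V^\top\Gamma V=F^\top MF-\nu I$, and define

$$\beta^0=VD^{-1}V^\top\rho,\qquad f=M(Y-G\beta^0)/\sqrt n,$$
$$g=u^\top f,\qquad\mu=u^\top Mu-\nu-u^\top MFD^{-1}F^\top Mu.$$

Block elimination shows that $\Gamma_{BB}\succ0$ if $D\succ0$ and $\mu>0$. In that case the solution $\beta$ of $\Gamma_{BB}\beta_B=\rho_B$ and its residual $r_A=M(Y-G\beta)/\sqrt n$ are

$$\beta=\beta^0+\frac g\mu(\iota-VD^{-1}F^\top Mu),\qquad r_A=f-\frac g\mu M(u-FD^{-1}F^\top Mu).\tag{6.10}$$

The following statements do not involve $x$. They hold with $\tilde\Pr$-probability tending to one, for suitable deterministic $o(\cdot)$ terms.

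1. $u_0=\sqrt w+o(1)$, $\|M\theta-\theta\|=o(1)$, $\|F\|\le2$, $\|D-(1-\nu)I\|=o(1)$, and $\max_{j\in A}\zeta^\top G_{\cdot j}\le\tau+2\sqrt{\log n}$.
2. For $y\in\{\zeta,\theta\}$, $\|F^\top My\|=o(1)$ and $\|VD^{-1}F^\top My\|_\infty=o(k^{-1/2})$.
3. $\beta^0$ is $(1+o(1))\beta^*$ plus a vector of sup norm $o(\lambda)$.
4. $\|f\|\le C$ and $|\theta^\top f|\ge1/n$.

Statement 1 follows from (C2), Lemma 6.2(i) and Gaussian tail bounds.

For statement 2, the vector $D^{-1}F^\top My$ has norm $O_P(\sqrt{k/n})$ and a rotation invariant law in dimension $k+s-1$. Its image under $V$ therefore has sup norm $O_P(\sqrt{\log n/n})$, which is $o_P(k^{-1/2})$.

For statement 3, $\beta^0-\beta^*=VD^{-1}V^\top\xi$ has norm $O_P(\sqrt{k/n})$. The law of $(F,Y)$ is unchanged when $F$ is multiplied on the right by an orthogonal matrix fixing $V^\top\beta^*$. So the same sup norm bound applies to the component of $\beta^0$ orthogonal to $\beta^*$.

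For statement 4, $f=e/\sqrt n+o_P(1)$ in norm, where $e\sim N(0,(\sigma^2+\nu)I)$, and $f$ is independent of $\theta$.

Let $\mathcal T$ be the event that statements 1–4 hold and $(u_0\zeta^\top f)(\theta^\top f)\ge0$. By the symmetry $\theta\mapsto-\theta$, we have $\tilde\Pr(\mathcal T\mid\mathcal F)\ge1/3$ whp.

*Step 2: tuning the radius.* On $\mathcal T$, regard $\mu$ and $g$ as functions of $x$. The coefficients of the quadratic $\mu(x)$ converge to those of $x^2+mw-\nu=x^2-v$. So $\mu$ has a root $x_0=\sqrt v+o(1)$, near which its slope lies in $[c,C]$. Also

$$|g(x)|=|u_0\zeta^\top f|+x|\theta^\top f|.$$

Hence $c/n\le|g(x_0)|\le C$, and $g(x)/g(x_0)\to1$ when $x-x_0\to0$.

Choose $a<a_1<a_2$ and $\epsilon>0$ with $a_2^2\chi(v+m^2w)<1-\epsilon$. Consider the $x\ge 0$ satisfying

$$\frac{|g(x_0)|}{a_2\lambda\sqrt k}\le\mu(x)\le\frac{|g(x_0)|}{a_1\lambda\sqrt k}.$$

They form an interval of length at least $n^{-2}$, lying within $o(1)$ of $\sqrt v$. On it, $|g/\mu|/(\lambda\sqrt k)$ lies in $[a_1-o(1),a_2+o(1)]$, and $\|Mu\|^2=v+m^2w+o(1)$. By (6.10) and statements 1–4, the following event then occurs:

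$$\mathcal G_A=\Big\{\Gamma_{BB}\succ0,\ \ \min_{j\in B}|\beta_j|>a\lambda,\ \ \|r_A\|^2\le\frac{(1-\epsilon)n\lambda^2}{2\log p},\ \ \max_{j\in A}\ell_j\le\bar\ell\Big\}.$$

Here $\log\bar\ell=\tau^2/2+2\tau\sqrt{\log n}=(w/\chi+o(1))L$.

The corresponding values of $nx^2$ have Lebesgue measure at least $c/n$, and they lie in a deterministic range $n(v\pm o(1))$. Cover that range by at most $n$ unit intervals. By the pigeonhole principle, whp there is an $\mathcal F$-measurable $v_n\to v$ with

$$\int_{nv_n-1}^{nv_n}\tilde\Pr(\mathcal G_A\mid\mathcal F,\ nx^2=y)\,dy\ge cn^{-2}.$$

By Stirling's formula, the $\chi^2_{n-1}$ density on this interval is at least $cn^{-1/2}e^{-n\phi(v_n)/2}$. Put $\mathcal B_A=\{x^2\le v_n\}$. Then whp

$$\pi_n:=\tilde\Pr(\mathcal G_A\cap\mathcal B_A\mid\mathcal F)\ge n^{-3}e^{-n\phi(v_n)/2}.\tag{6.11}$$

By exchangeability, $v_n$ and $\pi_n$ can be taken to be the same for all $A$.

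*Step 3: two sets.* From now on we work under the original law, given $\mathcal F$. Let $|A\cap A'|=l$, and put $\eta=l/k$, $\vartheta=(1-\eta)/(1+\eta)$, $t_0=1/v_n-1$ and $\varphi(t)=\log(1+t)-v_nt$.

The components of $G\iota$ and $G\iota'$ orthogonal to $\zeta$ are standard Gaussian vectors with correlation $\eta$. Apply the Chernoff bound to the sum of their squared norms, with parameter $t_0/\{2(1+\eta)\}$. This gives

$$\Pr(\mathcal B_A\cap\mathcal B_{A'}\mid\mathcal F)\le v_n^{-1}\exp\Big[-\frac n2\{\varphi(t_0)+\varphi(\vartheta t_0)\}\Big].$$

We have $\varphi(t_0)=\phi(v_n)$, and $\varphi'(t)/(t_0-t)=v_n/(1+t)$ is decreasing. Therefore

$$\frac{\varphi(\vartheta t_0)}{\varphi(t_0)}\ge1-(1-\vartheta)^2=1-\frac{4\eta^2}{(1+\eta)^2}\ge1-\eta,$$

and so

$$\Pr(\mathcal B_A\cap\mathcal B_{A'}\mid\mathcal F)\le C\exp\{-n(2-\eta)\phi(v_n)/2\}.\tag{6.12}$$

*Step 4: counting.* Let $N=\sum_A\ell_A1(\mathcal G_A\cap\mathcal B_A)$. Its conditional mean is $\binom{p-s}k\pi_n$. Terms from disjoint sets are conditionally independent.

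For overlap $l$, the product of the two terms is at most $\bar\ell^{\,l}\ell_{A\cup A'}1(\mathcal B_A\cap\mathcal B_{A'})$. The weight $\ell_{A\cup A'}$ has mean one and depends only on components along $\zeta$, so it is independent of this indicator. The fraction of pairs with overlap $l$ is at most $\{k^2/(p-s)\}^l$. By (6.11) and (6.12),

$$\frac{\operatorname{Var}(N\mid\mathcal F)}{\mathrm E(N\mid\mathcal F)^2}\le Cn^6\sum_{l\ge1}\Big\{\frac{k^2}{p-s}\,\bar\ell\,e^{n\phi(v_n)/(2k)}\Big\}^l.$$

The expression in braces equals $\exp[-L\{1-(w+\phi(v))/\chi+o(1)\}]$. Since $L/\log n\to\infty$, the ratio tends to zero.

It remains to check the last condition in (6.2). Given $\mathcal F$ and the columns in $A$, the variables $(\rho-\Gamma\beta)_j=G_{\cdot j}^\top r_A/\sqrt n$ for $j\notin B$ are $N(0,\|r_A\|^2/n)$. On $\mathcal G_A$, one of them reaches $\lambda$ in absolute value with probability at most $2p^{1-1/(1-\epsilon)}\to0$. By Markov's inequality, the sets for which this happens contribute a vanishing fraction of $N$.

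Each term of $N$ is at most $\bar\ell^{\,k}$. Hence whp the number of sets satisfying (6.2) is at least

$$\frac12\binom{p-s}k\pi_n\,\bar\ell^{-k}\ge\exp\Big\{\frac n2(\chi-w-\phi(v))-o(n)\Big\}.\qquad\square$$

**Proof of Theorem 2.1.** By Lemma 6.2 and (P2), $\hat\beta^o$ satisfies (6.2) whp. The rest of (i) is the first assertion of Lemma 6.5.

If $p/n\to0$, Lemma 6.2(i) gives $\Gamma\succeq cI$ whp. This is incompatible with $\beta^\top\Gamma\beta=o(\|\beta\|^2)$, which proves (ii).

For (iii), use (6.4). By (C2), replacing $(H,r,r')$ by $(I,0,0)$ in (6.3) makes a change whose mean and standard deviation are $o(n^{-1/2})$. □

**Proof of Theorem 2.2.** Suppose that a spurious minimizer exists for an outcome in $\mathcal H_n$ for infinitely many $n$, and apply Lemma 6.5.

The function $\Theta(\cdot,m_*)$ is upper semicontinuous. For $m_*>0$ this holds because it is an infimum of continuous functions, indexed by $v/\nu\in(0,1]$. So (2.2) gives $\kappa<\Theta(\nu,m_*)$.

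Alternative (a) fails because $\Theta(\nu,0)\le\nu^2$. In alternative (b), Lemma 6.1 makes the integrand in (6.5) negative, which is also impossible. □

**Proof of Theorem 2.3.** Lemma 6.1 shows that $\mathcal C>0$ exactly when $a^2\Theta(\nu,m_*)<1$. If $m_*>0$, then $\gamma\le1/(a^2m_*\nu)$ on the range of the supremum.

Now let $m_*=0$. If $a\nu>1$, then $\Psi_\nu(v,m)\ge\psi(v)^2>a^{-2}$ for all $v$ below some $v_0>0$, so $\gamma\le1/(a^2v_0)$. If $a\nu<1$, let $m\downarrow0$ in $\mathcal M$ with $v=m^2\phi(v)$. The numerator of $\gamma$ tends to $a^{-2}-\nu^2>0$ and its denominator tends to zero, so $\mathcal C=\infty$.

For the lower bound on $\mathcal N$, note that $\gamma(v,m)=1/\{a^2(v+m^2w)\}-w-\phi(v)$ when $w=(\nu-v)/m$. Apply Lemma 6.6 with $\chi$ close to its upper limit. When $\mathcal C=0$, use $\mathcal N\ge1$.

For the upper bound we may assume $\mathcal C<\infty$. In Lemma 6.5 we have $\kappa=a^{-2}$, so alternative (a) cannot occur. Every sequence of triples from spurious minimizers therefore has a convergent subsequence, and the set of all such limits is compact. For $m>1$ we have $\gamma(v,m)\le\gamma(\nu,1)$. Hence (6.5) shows that each limit satisfies $\chi-w-\phi(v)\le2\mathcal C$.

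Fix $\epsilon>0$. Cover this compact set by finitely many relatively open sets $\{v<v_i,\ w>w_i,\ \chi<\chi_i\}$, omitting the condition on $w$ when $w_i=0$. They can be chosen with $v_i<1$ and $\chi_i-w_i-\phi(v_i)\le2\mathcal C+\epsilon$. On $\mathcal H_n$, for large $n$,

$$\mathcal N\le1+\sum_iN(v_i,w_i,\chi_i).$$

Lemma 6.4 and Markov's inequality give $\mathcal N\le e^{n(\mathcal C+\epsilon)}$ whp. □

**Proof of Proposition 3.1.** For splines, $I-H$ is a projection of rank $O(d_n)$. Linear interpolation gives $\|R\|^2+\|r_0\|^2=O_P(nd_n^{-4})$, so (C2) holds.

For rounding, $\operatorname{rank}(I-H^\circ)\le4\|M-I\|_F^2$ and $\|H^\circ y\|^2\le2\|Hy\|^2$ for all $y$. Again (C2) holds. Both matrices are projections, so $\mathcal M=\{1\}$.

Now consider the local linear smoother. Let $\tilde K$ be any Lipschitz function supported in $[-1,1]$. Bernstein's inequality on a grid of mesh $n^{-2}$ gives, uniformly in $t\in[0,1]$,

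$$\frac1n\sum_j\tilde K_h(T_j-t)Z_jZ_j^\top=f_T(t)\Upsilon(t)\int_{-t/h}^{(1-t)/h}\tilde K+o_P(1).\tag{6.13}$$

So whp $cI\preceq\Xi(t)\preceq CI$ for all $t$, and

$$|S_{ij}|\le Cn^{-1}K_h(T_j-T_i)\|Z_i\|\|Z_j\|,\qquad\sum_j(|S_{ij}|+|S_{ji}|)\|Z_j\|\le C\|Z_i\|.$$

Schur's test gives $\|S\|\le C$, and summation gives $\|S\|_F^2+|\operatorname{tr}S|=O_P(1/h)$. The smoother reproduces coefficient functions that are linear in $t$, so Taylor's formula gives $\|R\|^2+\|r_0\|^2=O_P(nh^4)$. This proves (C2).

Fix $\eta>0$, and put $\zeta_i=Z_{i1}\cos(\eta T_i/h)$ and $\hat K(\eta)=\int K(y)\cos(\eta y)\,dy$. Then $\|\zeta\|^2/n$ has a positive limit. Uniformly over $T_i\in[2h,1-2h]$, both $S_{ij}$ and $S_{ji}$ equal

$$n^{-1}K_h(T_j-T_i)\big[Z_i^\top\{f_T(T_i)\Upsilon(T_i)\}^{-1}Z_j+o_P(1)\|Z_i\|\|Z_j\|\big].$$

Apply (6.13) to $K(y)\cos\eta y$ and $K(y)\sin\eta y$. For these indices, $(S\zeta)_i$ and $(S^\top\zeta)_i$ both equal $\hat K(\eta)\zeta_i+o_P(1)\|Z_i\|$. The remaining indices contribute $O_P(nh)$ to the squared norms. Hence

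$$\|M\zeta-\{1-\hat K(\eta)\}^2\zeta\|=o_P(\|\zeta\|),$$

and $M$ has an eigenvalue within $o_P(1)$ of $\{1-\hat K(\eta)\}^2$.

The function $\hat K$ is continuous, equals $1$ at zero and vanishes at infinity. So these values include every point of $(0,1)$, and $\mathcal M=[0,1]$. □

## References

[1] Ahmad, I., Leelahanon, S. and Li, Q. *Efficient estimation of a semiparametric partially linear varying coefficient model*, Ann. Statist. **33**, 258–283, 2005.

[2] Buja, A., Hastie, T. and Tibshirani, R. *Linear smoothers and additive models*, Ann. Statist. **17**, 453–510, 1989.

[3] Davidson, K. R. and Szarek, S. J. *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, Vol. I, 317–366, 2001.

[4] Fan, J. and Huang, T. *Profile likelihood inferences on semiparametric varying-coefficient partially linear models*, Bernoulli **11**, 1031–1057, 2005.

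[5] Fan, J. and Li, R. *Variable selection via nonconcave penalized likelihood and its oracle properties*, J. Amer. Statist. Assoc. **96**, 1348–1360, 2001.

[6] Feng, L. and Zhang, C.-H. *Sorted concave penalized regression*, arXiv:1712.09941.

[7] Gamarnik, D. and Zadik, I. *High-dimensional regression with binary coefficients. Estimating squared error and the phase transition*, arXiv:1701.04455.

[8] Gluskin, E. D. *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR-Sb. **64**, 85–96, 1989.

[9] Loh, P.-L. and Wainwright, M. J. *High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity*, Ann. Statist. **40**, 1637–1664, 2012.

[10] Loh, P.-L. and Wainwright, M. J. *Support recovery without incoherence: a case for nonconvex regularization*, Ann. Statist. **45**, 2455–2482, 2017.

[11] Montanari, A. and Saeed, B. *Topological trivialization in non-convex empirical risk minimization*, arXiv:2602.14969.

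[12] Rudelson, M. and Vershynin, R. *Hanson–Wright inequality and sub-Gaussian concentration*, Electron. Commun. Probab. **18** (82), 1–9, 2013.

[13] Wang, Z. and Xue, L. *Variable selection for high dimensional partially linear varying coefficient errors-in-variables models*, Hacet. J. Math. Stat. **48**, 213–229, 2019.

[14] You, J. and Chen, G. *Estimation of a semiparametric varying-coefficient partially linear errors-in-variables model*, J. Multivariate Anal. **97**, 324–341, 2006.

[15] Zhang, C.-H. *Nearly unbiased variable selection under minimax concave penalty*, Ann. Statist. **38**, 894–942, 2010.

[16] Zhang, C.-H. and Zhang, T. *A general theory of concave regularization for high-dimensional sparse estimation problems*, Statist. Sci. **27**, 576–593, 2012.
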